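\documentclass{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}

\title{A Short Analysis of Differentially Private \\ Consensus-Based Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nodes that minimize a sum of private costs over a network can protect their data by adding Gaussian noise to the estimates they exchange. Showkatbakhsh, Karakus and Diggavi showed that this method is $(\epsilon,\delta)$-differentially private, and bounded its mean-squared error after $T$ steps by a constant noise floor plus $O(T^{-1/4})$. We give a short, self-contained proof that never estimates the disagreement between the nodes. Disagreement enters one step of the algorithm as a linear loss and a quadratic gain, so it can be maximized out, and what remains telescopes. The argument also improves $O(T^{-1/4})$ to $O(\log T/T)$. The printed statement of the original theorem needs two small corrections, and we show by examples that both are unavoidable.
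\end{abstract}

\section{Introduction}

When several parties fit a model together, the estimates they exchange can betray the records behind them. Consider $N$ nodes on a graph that wish to minimize $f=f_1+\dots+f_N$ over a convex set, where $f_i$ is built from the records of node $i$. In distributed gradient descent \cite{NO09,NOP10}, each node alternates between averaging the messages of its neighbors and descending along its own gradient. Adding noise to the messages makes the conversation differentially private (DP) \cite{DR14}. The question is how much accuracy this costs.

The main theorem of Showkatbakhsh, Karakus and Diggavi \cite[Theorem 2]{SKD19} answers this question for Gaussian noise and strongly convex costs. Their convergence proof first bounds the disagreement between the nodes, by expanding it over all past noise vectors, gradient steps and projection residuals. It then inserts this bound into a second recursion, for the distance to the optimum, and estimates the resulting double sums. We show that the disagreement bound can be dropped altogether. Our contributions are the following.

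\begin{itemize}
\item We prove the convergence theorem from one inequality for the averaging step, used at two points, and one telescoping sum (Theorem \ref{thm:conv}). The proof needs no consensus lemma, no powers of the weight matrix and no smoothness estimate. Two of the four terms of the original bound disappear, including the one of order $T^{-1/4}$.
\item We settle the correct form of the statement. The noise floor printed in \cite[Theorem 2]{SKD19} is half the one derived in its proof, and the bound is asserted for all $T$. Our theorem implies the derived bound for all $T\ge3$. That bound is false for $T\le2$, and it is false with any smaller constant in the floor (Proposition \ref{prop:sharp}).
\end{itemize}

\noindent\textbf{Related work.} Huang, Mitra and Vaidya \cite{HMV15} studied message perturbation with Laplace noise under $\epsilon$-DP. The algorithm, step sizes, noise schedule and privacy condition used here are those of \cite{SKD19}. Both papers already track the sum of the squared distances from the nodes to the optimum, as we do. Projected consensus methods over noisy links were studied earlier in \cite{SN11}.

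The closest convergence argument that we know is due to Choi and Kim \cite{CK23}, for noiseless projected gradient descent. They split this sum into a mean part and a disagreement part, and retain the contraction of the second part under averaging \cite[Section 2.4.2 and Proposition 3.2]{CK23}. We use the same gain. Their proof pairs it with a second recursion for the disagreement, and it requires smoothness and steps of size at most $2/(\mu+L)$, which the initial steps here can exceed. The recent last-iterate analysis of Wu, Yin, Dai and Wang \cite{WYDW26} also relies on a separate consensus lemma. Larsson and Michelusi \cite{LM25} treat communication noise in the unconstrained case, by proving contraction to a fixed point and then locating that point. The step we add is to express both the gain and the loss through the disagreement of the \emph{incoming noisy messages}, before any projection, and to eliminate that quantity within the same round. Weighting round $t$ by $t$ is the usual device for steps of order $1/t$ \cite{HAK07}.

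For privacy we claim no new idea. Our proof is the Gaussian R\'enyi divergence calculation of Bun and Steinke \cite[Lemmas 2.3--2.5 and 3.5]{BS16} (see also \cite{Mir17}). We write it as one pointwise inequality between densities, so that no composition theorem has to be quoted.

\noindent\textbf{Paper organization.} Section \ref{sec:background} describes the setting and Section \ref{sec:main} states the results. Section \ref{sec:analysis} contains the complete proofs of Theorems \ref{thm:dp} and \ref{thm:conv}, and Section \ref{sec:conclusion} concludes. The Appendix contains the counterexamples, on which neither proof depends.

\section{Background and Problem Formulation}
\label{sec:background}

\subsection{Differential Privacy}

We write $D\sim D'$ if the databases $D$ and $D'$ differ in at most one record. Throughout, $\epsilon>0$ and $0<\delta<1$.

\begin{definition}[$(\epsilon,\delta)$-DP]
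A randomized map $\mathcal M$ is $(\epsilon,\delta)$-DP if, for all $D\sim D'$ and all measurable sets $S$,
\[
\mathbb P[\mathcal M(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in S]+\delta .
\]
\end{definition}

\subsection{Problem Formulation}

Each record is stored at one node, so neighboring databases give the same cost $f_i$ at all nodes but one. We write $|\cdot|$ for the Euclidean norm on $\R^p$.

\begin{assumption}[Domain]\label{as:domain}
The set $\X\subset\R^p$ is compact and convex, and it contains a minimizer $x^*$ of $f=\sum_i f_i$ over $\R^p$.
\end{assumption}

\begin{assumption}[Costs]\label{as:costs}
For every database, each $f_i$ is $G$-Lipschitz on $\X$, and is $L$-smooth and $\mu$-strongly convex on an open set containing $\X$.
\end{assumption}

About the costs we use only that $\sum_i\nabla f_i(x^*)=0$ and that, for $x,y\in\X$,\footnote{If $\X$ has empty interior, let $\nabla f_i$ denote the component of the gradient parallel to the affine hull of $\X$. This does not change the iterates.}
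\begin{equation}\label{eq:costs}
\begin{gathered}
|\nabla f_i(x)|\le G,\\
\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle\ge\mu|x-y|^2 .
\end{gathered}
\end{equation}

\noindent\textbf{Adversary model.} Every message is public. The map that must be DP sends the database to the full sequence of messages.

\subsection{Overview of the algorithm}

Let $P$ be the Euclidean projection onto $\X$, which is non-expansive. Let $J$ be the $N\times N$ matrix with all entries $1/N$.

\begin{assumption}[Weights]\label{as:weights}
The matrix $W=[w_{ij}]$ is doubly stochastic, $w_{ij}=0$ for distinct non-adjacent nodes, and $\beta:=\|W-J\|_{\mathrm{op}}<1$.
\end{assumption}

For symmetric $W$ we have $\beta=\max\{|\lambda_2(W)|,|\lambda_N(W)|\}$. In \cite{SKD19}, $\beta$ is defined by the eigenvalues, and its equality with $\|W-J\|_{\mathrm{op}}$ is used in the proof.

\noindent\textbf{Stage I.} Start from $y_i(1)=0$. For $t=1,\dots,T$, node $i$ computes
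\begin{align}
z_i(t)&=P\Big(\sum\nolimits_j w_{ij}y_j(t)\Big),\label{eq:z}\\
x_i(t)&=P\big(z_i(t)-\eta_t\nabla f_i(z_i(t))\big),\label{eq:x}\\
y_i(t+1)&=x_i(t)+n_i(t),\label{eq:y}
\end{align}
and broadcasts $y_i(t+1)$. The vectors $n_i(t)\sim\mathcal N(0,M_t^2I_p)$ are independent.

\noindent\textbf{Stage II.} For $t>T$ the nodes only average:
\[
y_i(t+1)=x_i(t)=\sum\nolimits_j w_{ij}y_j(t).
\]

The message $y_i(T+1)$ is defined twice in \cite{SKD19}, with noise in Stage I and without noise in Stage II. We use the first definition. Privacy requires it, since for $T=1$ the second would publish a deterministic function of the data. The choice has no effect on $x_i(T)$.

\noindent\textbf{Notation.} A bold letter denotes a tuple $\mathbf v=(v_1,\dots,v_N)$ of vectors in $\R^p$. Its mean is $\bar v$, and $(W\mathbf v)_i=\sum_jw_{ij}v_j$. Tuples carry the \emph{normalized} inner product and norm
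\[
\langle\mathbf u,\mathbf v\rangle=\frac1N\sum_i\langle u_i,v_i\rangle,
\qquad \|\mathbf v\|^2=\frac1N\sum_i|v_i|^2 .
\]
We identify $v\in\R^p$ with the constant tuple $(v,\dots,v)$. Constant tuples are orthogonal to tuples of mean zero. Logarithms are natural.

\section{Main results}
\label{sec:main}

We begin with privacy. By \eqref{eq:z} and \eqref{eq:x}, $\bx(t)$ is determined by the database and by $\by(t)$.

\begin{definition}[Conditional sensitivity]
Let $\bx(t)$ and $\bx'(t)$ be computed from the same $\by(t)$ using $D$ and $D'$. Then $\Delta(t)$ is the supremum of $|x_i(t)-x_i'(t)|$ over $i$, $\by(t)$ and $D\sim D'$.
\end{definition}

\begin{theorem}[{\cite[Theorem 1]{SKD19}}]\label{thm:dp}
The algorithm is $(\epsilon,\delta)$-DP whenever
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\frac{\Delta(t)^2}{M_t^2}\le\frac{\epsilon^2}{\epsilon+2\log(2/\delta)} .
\end{equation}
\end{theorem}

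To state the main theorem, put
\[
a=\frac{\mu+L}{2\mu L},\qquad
\kappa=\frac{\epsilon^2}{4G^2\,(\epsilon+2\log(2/\delta))}.
\]

\begin{theorem}\label{thm:conv}
Let Assumptions \ref{as:domain}--\ref{as:weights} hold, let $T\ge1$, and take
\[
\eta_t=\frac at,\qquad M_t^2=\frac{2a^2}{\kappa}\,\frac{\sqrt T}{t^{3/2}} .
\]
Then the algorithm is $(\epsilon,\delta)$-DP, and
\[
\E|\bar x(T)-x^*|^2\le\E\|\bx(T)-x^*\|^2\le B_T,
\]
where
\begin{equation}\label{eq:ours}
B_T=\frac{a^2G^2}{1-\beta^2}\,\frac{1+\log T}{T}+\frac{4pa^2}{\kappa}.
\end{equation}
\end{theorem}

For comparison, the bound of \cite{SKD19} on $\E|\bar x(T)-x^*|^2$ is
\begin{multline}\label{eq:theirs}
\frac{S(0)}{NT}+a^2G^2\Big(1+\frac1{1-\beta}\Big)\frac{\log T}{T}\\
+\frac{2\sqrt{2p}\,a^2G}{\sqrt\kappa}\Big(4+\frac3{1-\beta}\Big)\frac1{T^{1/4}}+\frac{c\,pa^2}{\kappa},
\end{multline}
where $S(0)/N$ is the squared distance from the starting point to $x^*$. The proof in \cite[Section IV-B]{SKD19} arrives at $c=4$, whereas the statement prints $c=2$. For $T\ge3$ we have $1+\log T\le2\log T$, and
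\[
\frac2{1-\beta^2}=\frac1{1+\beta}+\frac1{1-\beta}\le1+\frac1{1-\beta}.
\]
So $B_T$ is at most the sum of the second and fourth terms of \eqref{eq:theirs} with $c=4$. Theorem \ref{thm:conv} therefore implies the bound \eqref{eq:theirs} for $c=4$ and $T\ge3$. Neither condition can be relaxed.

\begin{proposition}\label{prop:sharp}
Fix $N\ge2$. In each of the following cases, some instance of the setting of Theorem \ref{thm:conv} has $\E|\bar x(T)-x^*|^2$ larger than \eqref{eq:theirs}:
\begin{itemize}
\item[(i)] $c<4$ and $T$ is sufficiently large;
\item[(ii)] $c$ is arbitrary and $T\in\{1,2\}$.
\end{itemize}
\end{proposition}
\begin{proof}
The examples are given in the Appendix.
\end{proof}

\begin{remark}
These examples must have large $\epsilon$, because for $\epsilon\le2p$ the bound printed in \cite{SKD19} holds for a trivial reason. Every $x\in\X$ satisfies $\mu|x-x^*|\le|\nabla f(x)|/N\le G$, so $|x-x^*|^2\le4a^2G^2$. On the other hand $2pa^2/\kappa\ge8pa^2G^2/\epsilon$.
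\end{remark}

Stage II transfers the guarantee to each individual node.

\begin{corollary}\label{cor:nodes}
In the setting of Theorem \ref{thm:conv}, for all $i$ and all $t>T$,
\[
\E|x_i(t)-x^*|^2\le\big(1+N\beta^{2(t-T)}\big)B_T .
\]
\end{corollary}

\section{Privacy and Convergence Analysis}
\label{sec:analysis}

\subsection{Proof of Theorem \ref{thm:dp}}

All messages are functions of $(\by(2),\dots,\by(T+1))$ alone, so it suffices to treat this transcript. Fix $D\sim D'$ and let $\varphi_t$ be the density of $\mathcal N(0,M_t^2I_p)$. For $s\in\R$, define a function of the transcript by
\[
q_s=\prod_{t=1}^T\prod_{i=1}^N\varphi_t\big(y_i(t+1)-s\,x_i(t)-(1-s)\,x_i'(t)\big).
\]
Integrating out the messages from last to first shows that $q_s$ is a probability density. The transcript has density $q_1$ under $D$ and $q_0$ under $D'$.

Take $\lambda=(2/\epsilon)\log(2/\delta)$, so that the right side of \eqref{eq:budget} equals $\epsilon/(1+\lambda)$. Completing the square in each factor gives
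\begin{align*}
q_1\Big(\frac{q_1}{q_0}\Big)^{\lambda}
&=q_{1+\lambda}\exp\Big(\frac{\lambda(1+\lambda)}2\sum_{t,i}\frac{|x_i(t)-x_i'(t)|^2}{M_t^2}\Big)\\
&\le e^{\lambda\epsilon/2}\,q_{1+\lambda},
\end{align*}
since only one node contributes to the sum. Wherever $q_1>e^\epsilon q_0$, this forces $q_1\le e^{-\lambda\epsilon/2}q_{1+\lambda}\le\delta q_{1+\lambda}$. Hence
\[
q_1\le e^\epsilon q_0+\delta\,q_{1+\lambda}
\]
everywhere, and we integrate over $S$. \qed

\subsection{Proof of Theorem \ref{thm:conv}}

\noindent\textbf{Privacy.} By \eqref{eq:costs} and \eqref{eq:x}, $\Delta(t)\le2G\eta_t$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, the chosen schedules satisfy
\begin{equation}\label{eq:sums}
\sum_{t=1}^T\frac{\eta_t^2}{M_t^2}\le\kappa,
\qquad
\sum_{t=1}^T tM_t^2\le\frac{4a^2T}{\kappa}.
\end{equation}
The first inequality gives \eqref{eq:budget}.

\noindent\textbf{The averaging step.} Fix $t\le T$ and omit it from $\bx,\by,\bz$. Let $d=\|\by-\bar y\|$ be the disagreement of the incoming messages. For any $v\in\R^p$, the tuple $W\by-v$ is the sum of the constant $\bar y-v$ and the tuple $(W-J)(\by-\bar y)$, which has mean zero and norm at most $\beta d$. As $P$ is non-expansive, Pythagoras' theorem gives
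\begin{equation}\label{eq:avg}
\begin{split}
\|\bz-Pv\|^2&\le|\bar y-v|^2+\beta^2d^2\\
&=\|\by-v\|^2-(1-\beta^2)d^2 .
\end{split}
\end{equation}

\noindent\textbf{The gradient step.} Let $g_i=\nabla f_i(x^*)$. Drop the projection in \eqref{eq:x}, expand the square, and use \eqref{eq:costs} with $2\mu a\ge1$:
\begin{equation}\label{eq:grad}
\begin{split}
t\|\bx-x^*\|^2\le{}&(t-1)\|\bz-x^*\|^2\\
&-2a\langle\bg,\bz-x^*\rangle+\frac{a^2G^2}{t}.
\end{split}
\end{equation}
Since $\bg$ has mean zero, $x^*$ may be replaced by any constant in the inner product. Thus \eqref{eq:avg} at $v=\bar y$ gives
\[
|\langle\bg,\bz-x^*\rangle|=|\langle\bg,\bz-P\bar y\rangle|\le G\beta d .
\]
Substituting this, and \eqref{eq:avg} at $v=x^*$, into \eqref{eq:grad} yields
\begin{equation}\label{eq:step}
\begin{split}
t\|\bx-x^*\|^2\le{}&(t-1)\|\by-x^*\|^2+\frac{a^2G^2}{t}\\
&+\big[\,2aG\beta d-(t-1)(1-\beta^2)d^2\,\big].
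\end{split}
\end{equation}
For $t=1$ the bracket vanishes, because $d=0$. For $t\ge2$ it is a concave quadratic in $d$, with maximum
\[
\frac{\beta^2}{1-\beta^2}\cdot\frac{a^2G^2}{t-1}.
\]

\noindent\textbf{Summation.} The noise in \eqref{eq:y} is centered and independent of $\bx(t)$, so
\[
V_t:=\E\|\by(t+1)-x^*\|^2=\E\|\bx(t)-x^*\|^2+pM_t^2 .
\]
Take expectations in \eqref{eq:step} and sum over $t=1,\dots,T$. The terms $tV_t$ telescope, leaving
\begin{equation}\label{eq:final}
TV_T\le\frac{a^2G^2}{1-\beta^2}\sum_{t=1}^T\frac1t+p\sum_{t=1}^TtM_t^2 .
\end{equation}
By \eqref{eq:sums} the right side is at most $TB_T$. Therefore
\[
\E|\bar x(T)-x^*|^2\le\E\|\bx(T)-x^*\|^2\le V_T\le B_T ,
\]
which completes the proof. \qed

\begin{proof}[Proof of Corollary \ref{cor:nodes}]
Let $\by=\by(T+1)$ and $d=\|\by-\bar y\|$. Since $\bx(t)=W^{t-T}\by$,
\[
|x_i(t)-x^*|\le|\bar y-x^*|+\sqrt N\beta^{t-T}d .
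\]
By Cauchy--Schwarz, the square of the right side is at most $(1+N\beta^{2(t-T)})\|\by-x^*\|^2$. Now use $V_T\le B_T$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The accuracy of private consensus-based gradient descent can be established without showing that the nodes agree. Whatever their disagreement, averaging offsets its effect on the gradient step, up to an error of the same order as the squared step size. The noise is then charged only once, through its variance, which is why no term of order $T^{-1/4}$ appears. Inequality \eqref{eq:final} holds for every noise schedule and every $a\ge1/(2\mu)$, so it also applies when the sensitivity is much smaller than $2G\eta_t$ and less noise is needed.

\appendix

The updates commute with translations. In both examples we may therefore place the common starting point $y_i(1)$ wherever is convenient. We fix $\delta$ and note that $\kappa$ takes every positive value as $\epsilon$ varies.

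\begin{proof}[Proof of Proposition \ref{prop:sharp}(i)]
The domain will be a thin cone. Projection onto it turns the noise at each node into a common drift along the axis, which averaging cannot remove.

\noindent\textbf{The instance.} Fix $R\ge2$ with $2-2/R^2>c/2$. Implied constants may depend on $R$. For large $T$, put
\[
\beta=1-T^{-1/5},\qquad\theta=T^{-9/20},\qquad b=T^{-1/40}.
\]
Write points as $(h,u)\in\R\times\R^{p-1}$, and call $h$ the height. Let
\[
K=\{(h,u):|u|\le\theta h\},\qquad\X=\{x\in K:|x|\le R\}.
\]
Take $W=\beta I+(1-\beta)J$, $x^*=(b,0)$ and $f_i(x)=\frac12|x-x^*|^2$, and start at $x^*$. The assumptions hold with $\mu=1$, $L=T$ and $G=R+1$, so $2a=1+1/T$. Choose $\epsilon$ so that $\kappa=2pa^2$. Then
\[
m_t^2:=pM_t^2=\sqrt T\,t^{-3/2},
\]
and \eqref{eq:theirs} equals $c/2+O(T^{-1/20})$, independently of $p$.

\noindent\textbf{Reduction to a deterministic run.} Let $p\to\infty$ with $T$ fixed. The algorithm commutes with orthogonal maps of the $u$-coordinates, and the $u$-parts of the iterates stay in the span of those of the $NT$ noise vectors. We may thus replace the latter by the columns of the square root of their Gram matrix. This shows that $|\bar x(T)-x^*|^2$ is a bounded continuous function, the same for all $p>NT$, of that Gram matrix and of the heights of the noise vectors.

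In probability, these heights tend to $0$ and the Gram matrix tends to the diagonal matrix with entries $m_t^2$. So $\E|\bar x(T)-x^*|^2$ tends to the squared error of the run in which the $n_i(t)$ are mutually orthogonal, with height $0$ and length $m_t$. It suffices to show that this squared error is at least $2-2/R^2-o(1)$ as $T\to\infty$.

\noindent\textbf{Heights.} In this run, by symmetry, the heights and norms of the iterates do not depend on $i$. Put $r_t=|z_i(t)|$. The gradient step is the convex combination
\begin{equation}\label{eq:comb}
x_i(t)=(1-a/t)\,z_i(t)+(a/t)\,x^* .
\end{equation}
Noise and averaging preserve the common height. The projection of a point onto $\X$ either has norm $R$, and hence height at least $R/\sqrt{1+\theta^2}\ge b$, or equals its projection $P_K$ onto $K$, which does not lower heights. By induction, all heights are at least $b$.

\noindent\textbf{Growth of the norm.} Let $T/R^4\le t<T$, so that $1/T\le m_t^2\le R^2/t=O(1/T)$. Write $x_i(t)=(h,u_i)$. Then $z_i(t+1)=P\hat z$, where
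\[
\hat z=\big(h,\ \beta u_i+(1-\beta)\bar u\big)+\sum\nolimits_jw_{ij}n_j(t).
\]
The two summands are orthogonal. The first lies in $K$, and the second has length between $\beta m_t$ and $m_t$. Also $|u_i|\le\theta R$, and $\langle u_i,\bar u\rangle=|\bar u|^2\ge0$ by symmetry. Hence
\begin{gather*}
|\hat z|^2\ge|x_i(t)|^2-(1-\beta^2)\theta^2R^2+\beta^2m_t^2,\\
\operatorname{dist}(\hat z,K)\le\sqrt{\theta^2h^2+m_t^2}-\theta h\le\frac{m_t^2}{2\theta b}.
\end{gather*}
Here $(1-\beta^2)\theta^2=O(T^{-11/10})$ and $\operatorname{dist}(\hat z,K)^2=O(T^{-21/20})$. By \eqref{eq:comb} and $\langle z_i(t),x^*\rangle\ge0$,
\[
|x_i(t)|^2\ge(1-a/t)^2r_t^2\ge(1-1/t)\,r_t^2-O(T^{-2}).
\]
Since $K$ is a closed convex cone, $|P_K\hat z|^2=|\hat z|^2-\operatorname{dist}(\hat z,K)^2$. Together these estimates give
\[
|P_K\hat z|^2\ge(1-1/t)\,r_t^2+\gamma m_t^2,
\]
where $\gamma=1-O(T^{-1/20})\le1$ does not depend on $t$. The right side is at most $R^2$, and $r_{t+1}$ equals $R$ or $|P_K\hat z|$. So the right side is also a lower bound for $r_{t+1}^2$. Multiplying by $t$ and summing,
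\[
(T-1)\,r_T^2\ge\gamma\sum_{T/R^4\le t<T}\sqrt{T/t}=\Big(2-\frac2{R^2}-o(1)\Big)T .
\]
Finally, by \eqref{eq:comb}, the height of $\bar x(T)-x^*$ is at least
\[
(1-a/T)\big(r_T/\sqrt{1+\theta^2}-b\big)=r_T-o(1),
\]
which gives the required lower bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}(ii)]
Take $p=2$ and $W=J$, so that $\beta=0$. For small $s>0$, give every node the cost
\[
f_i(u,v)=\frac{u^2+v^2}2+\frac{u_+^2+(v-\sqrt3\,su)_+^2}{2s},
\]
where $u_+=\max\{u,0\}$. Then $x^*=0$, and we may take $\mu=1$ and $L=3/s$, so that $a\to\frac12$ as $s\to0$. Start at $\xi_0=(s,0)$. Two gradient steps without noise or projection lead to points
\[
\xi_1=\big(s-a(1+s),0\big)\to\big(-\tfrac12,0\big),\qquad
\xi_2\to\big(-\tfrac38,-\tfrac{\sqrt3}8\big).
\]
Let $\X$ be the triangle with vertices $\xi_0,\xi_1,\xi_2$. It contains $x^*$, and its points satisfy $u\le s$, $v\le0$ and $u^2+v^2\le\frac14+o(1)$.

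At points of $\X$ with $u\ge0$ we have $v=O(s)$, and the gradient $(u+u/s,v)$ has norm at most $1+o(1)$. At points with $u<0$ the gradient is $(u,v+k)+O(s)$ with $0\le k\le\sqrt3|u|$, so its squared norm is at most $4u^2+v^2+o(1)\le1+o(1)$. We may therefore take $G=1+o(1)$.

Let $\epsilon\to\infty$, so that the noise vanishes, and then let $s\to0$. For $T=1$ the mean-squared error tends to $\frac14$, while \eqref{eq:theirs} tends to $0$. For $T=2$ it tends to $\frac3{16}$, while \eqref{eq:theirs} tends to $\frac14\log2<\frac3{16}$.
\end{proof}

\end{document}
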